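# Breakdown of linear robust outcome weighted learning with three or more treatments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robust outcome weighted learning (ROWL) estimates individualized treatment rules by combining angle-based classification with a bounded loss indexed by $\rho>0$. We study its global minimization over linear functions when the optimal rule is itself linear. The covariates have a density bounded above and below on a compact convex set. Rewards are nonnegative, with mean $1$ under the optimal treatment and mean $r$ under all others, as when treatments are occasionally misrecorded. With two treatments and a vanishing penalty, the misclassification error is $O(r)$. With three treatments, $\rho<1/2$ and a vanishing penalty, we prove that the error stays bounded away from zero as $r\to0$, for every such density and every nonconstant linear optimal rule. The proof identifies two mechanisms for $k\ge3$ treatments. If every treatment is optimal for some patients, the fitted rule collapses to two treatments, and this happens for every bounded, continuous, strictly decreasing loss. If some treatment is never optimal and $\rho<1/(k-1)$, then under a mild geometric condition the fit is controlled by the edge of the covariate range. In the second case no choice of penalty restores consistency, provided the range is a polytope and the optimal subgroups are not all equally large. For one covariate and two competing treatments we find the exact limit of the fitted cut-off, whose error can be arbitrarily close to one.

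**KEYWORDS** Angle-based classifiers; bounded loss; label noise; linear treatment rules; multiple treatments; robustness

## 1. Introduction

When the best treatment varies from patient to patient, a clinical trial can be used to learn an individualized treatment rule (ITR). Linear rules are of special interest because they are easy to report and to apply. Trial records also contain mistakes, so a method for learning such a rule should be nearly correct when mistakes are rare.

An ITR can be estimated by modeling the outcome (Qian and Murphy 2011), or by solving a weighted classification problem, as in outcome weighted learning (Zhao et al. 2012). Zhang et al. (2020) carried the second approach to $k$ treatments through the angle-based framework of Zhang and Liu (2014). Bounded losses limit the effect of outliers in classification (Wu and Liu 2007), and have been analyzed for two treatments by Zhou et al. (2017) and Wang (2026). Fu et al. (2019) joined these ideas in robust outcome weighted learning (ROWL). They proved Fisher consistency, which concerns unrestricted decision functions. They then applied linear ROWL to an AIDS trial in which some treatment labels had been randomly altered.

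It is known that Fisher consistency need not carry over to linear functions. Long and Servedio (2010) constructed, for each convex potential, a distribution on which random label noise ruins the linear minimizer. Mansour et al. (2022) extended this to asymmetric convex surrogates. Awasthi et al. (2015) showed that the hinge loss can fail for uniform covariates under a chosen pattern of bounded noise, and van Rooyen et al. (2015) gave evidence that some nonconvex losses are also vulnerable. For several classes, Long and Servedio (2013) and Doğan et al. (2016) gave noise-free examples on which Fisher consistent linear methods fail. These works exhibit particular unfavorable distributions. They do not tell us how a bounded angle-based loss behaves for ordinary covariates under uniform noise.

In this article we give lower bounds that hold for each covariate distribution in a broad class. We take a linear optimal rule, a covariate density on a convex set, and nonnegative rewards whose mean is $1$ under the optimal treatment and $r$ otherwise. With a vanishing penalty and $k\ge3$, the following happens as $r\to0$.

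- If every treatment is optimal somewhere, any bounded, continuous, strictly decreasing loss sends almost all patients to just two treatments.
- If some treatment is never optimal, at least two others compete, and $\rho<1/(k-1)$, the ROWL error stays bounded away from zero. This needs a geometric condition that is automatic for $k=3$. On a polytope with unequal subgroups, the bound holds uniformly over all penalties.
- In that same range of $\rho$, for one covariate on $[-1,1]$ with true cut-off $0$, the fitted cut-off tends to $\pm\rho/\{1-(k-1)\rho\}$. The displacement grows as the loss is truncated more heavily.

For two treatments the error is $O(r)$, so the robustness guarantee available for binary ROWL cannot be extended even to three treatments.

Section 2 describes the method and the contamination model. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

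## 2. Methodology

We recall linear ROWL in Section 2.1. The model and a benchmark are given in Section 2.2.

### 2.1. *Linear robust outcome weighted learning*

A patient has covariates $X\in\mathcal X\subset\mathbb R^d$ and receives treatment $A=j\in\{1,\dots,k\}$ with probability $\pi_j>0$, independently of $X$. The reward is $R\ge0$, and we write $R_j(x)=\mathbb E(R\mid X=x,A=j)$.

Let $\mathcal W_1,\dots,\mathcal W_k$ be the unit vertices of a centered regular simplex in $\mathbb R^{k-1}$. A decision function $f$ with components $f_m(x)=\beta_m^Tx+b_m$ gives scores $u_j(x)=\langle f(x),\mathcal W_j\rangle$, and recommends the treatment with the largest score. The possible score vectors are exactly the $k$-tuples of affine functions with zero sum. Linear ROWL minimizes

$$\mathbb P_n\big[R\,\ell\{u_A(X)\}/\pi_A\big]+\lambda J(f),\qquad J(f)=\frac12\sum_{m=1}^{k-1}\|\beta_m\|^2=\frac{k-1}{2k}\sum_{j=1}^k\|\nabla u_j\|^2, \tag{2.1}$$

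where $\mathbb P_n$ averages over $n$ independent patients.

We call $\ell$ *admissible* if it is continuous, nonincreasing and positive, with $\ell(+\infty)=0$ and $M=\ell(-\infty)<\infty$. Every bounded loss covered by Theorem 1 of Fu et al. (2019) is admissible after subtracting a constant. Their own loss is

$$V_\rho(t)=\begin{cases}M-\rho^{-1}e^{\rho t},&t<0,\\ e^{-t},&t\ge0,\end{cases}\qquad M=1+\frac1\rho. \tag{2.2}$$

### 2.2. *Contamination model*

**Assumption 1.** *The set $\mathcal X$ is compact and convex with nonempty interior, and $X$ has a density on $\mathcal X$ that is bounded above and away from zero. The optimal rule $D^*(x)$ is the index of the largest of $k$ distinct affine functions. For some $r\in(0,1)$, we have $R_j(x)=1$ if $j=D^*(x)$ and $R_j(x)=r$ otherwise.*

For example, consider an equally allocated trial in which a patient responds exactly when given the optimal treatment. With probability $\varepsilon$, replace the recorded treatment by a uniformly chosen different one. This is the contamination used in Section 5.3 of Fu et al. (2019). After rescaling the reward, it gives $r=\varepsilon/\{(k-1)(1-\varepsilon)\}$. The model is equivalent to multiclass classification with symmetric label noise, and it satisfies the reward assumption under which Fu et al. prove Fisher consistency.

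The law of $X$ and the rule $D^*$ stay fixed as $r$ varies. Put $p_j=\Pr\{D^*(X)=j\}$, and call treatment $j$ *active* if $p_j>0$. For active $j$, let $\mathcal X_j$ be the closed convex region on which it is optimal. For inactive $j$, such as a placebo that is never best, put $\mathcal X_j=\emptyset$. These regions cover $\mathcal X$. Define

$$L_r(f)=\mathbb E\sum_{j=1}^kR_j(X)\ell\{u_j(X)\},\qquad \mathrm{Err}(f)=\Pr\Big\{u_{D^*(X)}(X)<\max_ju_j(X)\Big\}.$$

However ties are broken, the rule given by $f$ loses at least $(1-r)\mathrm{Err}(f)$ in expected reward.

A *$\delta$-minimizer* of a criterion comes within $\delta$ of its infimum over linear decision functions. We measure performance by

$$e(r,\lambda)=\lim_{\delta\downarrow0}\ \inf\{\mathrm{Err}(f):f\text{ is a }\delta\text{-minimizer of }L_r+\lambda J\}.$$

This credits the method with its most favorable near-minimizer. A standard uniform law of large numbers links it to the estimator.

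**Proposition 1.** *Let Assumption 1 hold and let $\ell$ be admissible. Suppose $\hat f_n$ minimizes (2.1) to within $o(1)$, using bounded and possibly data-dependent penalties $\lambda_n\ge0$. Then, almost surely, $\liminf_n\mathrm{Err}(\hat f_n)\ge\inf_{\lambda\ge0}e(r,\lambda)$. If $\lambda_n\to0$, the right side can be replaced by $e(r,0)$.*

For $k=2$, scaling up a linear function that represents $D^*$ shows that $\inf L_r\le Mr$. A wrong or tied decision costs at least $\ell(0)$. Hence every minimizing sequence has limiting error at most

$$Mr/\ell(0). \tag{2.3}$$

For general $k$, the same argument gives $(k-1)Mr/\ell(0)$ if the margin $u_A$ is replaced by the comparison margin $u_A-\max_{j\ne A}u_j$ used by Wu and Liu (2007). Bounds of this kind are familiar in work on label noise (Ghosh et al. 2015; Zhang and Sabuncu 2018). We now show that the angle-based margin has no analogue of (2.3).

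## 3. Statistical properties

Section 3.1 treats trials in which all treatments are active, and Section 3.2 treats trials with an inactive treatment. Section 3.3 computes the limiting rule for one covariate.

### 3.1. *Collapse to two treatments*

The first result applies to all admissible losses.

**Theorem 1.** *Let $k\ge3$, let Assumption 1 hold with all treatments active, and let $\ell$ be admissible. For every $\eta>0$ there is $r_0>0$ with the following property. For each $r<r_0$ there is $\delta>0$ such that every $\delta$-minimizer of $L_r$ satisfies*

$$\Pr\Big\{\max(u_i,u_j)>\max_{l\ne i,j}u_l\Big\}\ge1-\eta$$

*for some pair $i\neq j$. In particular,*

$$\liminf_{r\to0}e(r,0)\ge1-\max_{i\ne j}(p_i+p_j)>0.$$

*If $\ell=V_\rho$ with $\rho\ge1/(k-1)$, one may take $r_0=1$, and the same lower bound on $e(r,0)$ holds for every $r\in(0,1)$.*

With equal subgroups, the bound is $1-2/k$. The reason for the collapse is that each very negative score costs about $Mr$. The criterion therefore prefers to give each patient only one negative score, and affine functions on a convex set can do so in very few ways.

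The effect resembles masking in least squares classification (Hastie et al. 2009, Section 4.2), but here it occurs for every arrangement of the subgroups. The proof uses only that the density is supported and positive on an open convex set, so it also covers normal mixtures.

### 3.2. *Trials with an inactive treatment*

If a treatment is inactive, its score can be negative for everyone. For $\rho\ge1/(k-1)$ the criterion then has no minimizer, and its infimum is approached by rules that give everyone the same treatment; see the remark after the proof of Theorem 1. We therefore consider $\rho<1/(k-1)$, and set

$$\gamma=\frac{\rho}{1-(k-1)\rho}. \tag{3.1}$$

**Assumption 2.** *Some supporting hyperplane of $\mathcal X$ meets only one of the regions $\mathcal X_j$.*

If exactly two treatments are active, a supporting hyperplane parallel to their common boundary has this property. Assumption 2 also holds if $\mathcal X$ is strictly convex, or is a polytope with a vertex lying in only one region.

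**Theorem 2.** *Let $k\ge3$ and $\ell=V_\rho$ with $0<\rho<1/(k-1)$. Let Assumptions 1 and 2 hold, with at least two active treatments and at least one inactive treatment. Then $L_r+\lambda J$ has a minimizer for all $r\in(0,1)$ and $\lambda\ge0$. Moreover:*

*(a) $\liminf_{r\to0}e(r,0)>0$.*

*(b) If $\mathcal X$ is a polytope and the positive $p_j$ are not all equal, then $\liminf_{r\to0}\inf_{\lambda\ge0}e(r,\lambda)>0$.*

Part (b) covers covariates on a box, and it applies even if $\lambda$ is chosen with knowledge of $D^*$. Theorems 1 and 2 together give a conclusion with no restriction on which treatments are active.

**Corollary 1.** *Let Assumption 1 hold, with $D^*$ not almost surely constant. Suppose that $k=3$, or that $k\ge3$ and $\mathcal X$ is strictly convex. If $\ell=V_\rho$ with $0<\rho<1/(k-1)$, then $\liminf_{r\to0}e(r,0)>0$.*

The mechanism behind Theorem 2 is as follows. When one inactive score is very negative and all other scores are large, a patient contributes almost exactly $Mr$ to the risk, whichever treatment is ranked first. The criterion can gain slightly over this constant by fitting one small group of patients accurately. It does so at an edge of $\mathcal X$, and the remaining patients receive whatever that fit extrapolates to them.

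### 3.3. *The exact limit for one covariate*

With one covariate, the extrapolation can be computed.

**Theorem 3.** *Let $k\ge3$ and $\ell=V_\rho$ with $0<\rho<1/(k-1)$. Let Assumption 1 hold with $\mathcal X=[-a,b]$, where $a,b>0$, and with a continuous density $q$. Suppose treatment 1 is optimal for $x>0$ and treatment 2 for $x<0$. For small $r$, every minimizer of $L_r$ recommends treatment 1 above a cut-off $c_r\in\mathbb R$ and treatment 2 below it. As $r\to0$,*

$$c_r\to\begin{cases}\gamma a,&\text{if }a\,q(-a)>b\,q(b),\\-\gamma b,&\text{if }a\,q(-a)<b\,q(b).\end{cases}$$

*If $a\,q(-a)=b\,q(b)$, the distance from $c_r$ to $\{\gamma a,-\gamma b\}$ tends to zero.*

For $X$ uniform on $[-1,1]$, the limiting error is $\min(\gamma,1)/2$. This equals $1/16$ when $k=3$ and $\rho=0.1$, and it equals $1/2$ when $1/k\le\rho<1/(k-1)$.

The limiting cut-off depends on the density only through its values at the two endpoints. Choose $q$ with $a\,q(-a)>b\,q(b)$ and with mass at least $1-\eta$ in $(0,\min(\gamma a,b))$. The limiting error is then at least $1-\eta$. Thus, for every $\rho\in(0,1/(k-1))$, the supremum of the limiting error over covariate densities is exactly one.

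## 4. Conclusion

For two treatments, a bounded loss makes the error of the linear fit vanish with the contamination rate. We have shown that this fails for the angle-based extension, even with uniform covariates and randomly misrecorded treatments. Theorem 1 shows that, with a vanishing penalty, no other admissible loss removes the difficulty. Changing the margin does remove it, as noted after (2.3). Laha et al. (2025) give smooth nonconvex surrogates that remain consistent over linear rules.

Our results concern global minimization with nonnegative rewards. They do not cover the residual-weighted version of ROWL, kernel learning, or other stationary points at which a difference of convex functions algorithm may stop. Apart from the last assertion of Theorem 1, they are limits as $r\to0$, and we have not bounded how small $r$ must be.

## Appendix: Technical proofs

Let $P$ be the law of $X$. The letters $c,C$ denote positive constants that do not depend on $r$ and may change from line to line. Write $u_{(1)}\le u_{(2)}$ for the two smallest scores at a point, and put

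$$\Delta=\sum_{j=1}^kR_j\ell(u_j)-Mr,\qquad\text{so that}\qquad L_r-Mr=\mathbb E\Delta .$$

We begin with two elementary lemmas.

**Lemma 1.** *Let $B\subset\mathcal X$ be compact and convex with nonempty interior, and let $g$ be affine. The following hold with constants depending only on $d$ and the density bounds.*

*(a) If $g$ has a zero in $B$, then $P(B\cap\{|g|\le t\})\le Ct^dP(B\cap\{|g|\le1\})$ for $t\ge1$.*

*(b) If $g\ge0$ on $B$ and $g\not\equiv0$, then $P(B\cap\{g\le t\})\le CtP(B)/\max_Bg$ for $t>0$.*

*(c) If $\min_Bg=0$, then*

$$\int_B(1+g)e^{-g}\,dP\le CP(B\cap\{g\le1\}),\qquad P(B\cap\{g\le1\})\ge\frac{cP(B)}{(1+\max_Bg)^d}.$$

*Proof.* It suffices to argue with Lebesgue measure. For (a), contract the set on the left by the factor $1/t$ toward a zero of $g$. For (b), let $x^*$ maximize $g$. If $t/g(x^*)<\epsilon\le1$, then $g>t$ on $(1-\epsilon)B+\epsilon x^*$, which has relative volume at least $1-d\epsilon$. If $t\ge g(x^*)$, the claim is trivial. For (c), sum over the sets $\{m\le g<m+1\}$ using (a), and then apply (a) with $t=1+\max_Bg$. □

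**Lemma 2.** *For admissible $\ell$ and every $j$,*

$$\Delta\ge-r\big[M-\ell\{-|u_j|/(k-1)\}\big]. \tag{A.1}$$

*For $r<1/2$ there are numbers $\epsilon_r\ge0$, independent of the scores and tending to zero with $r$, such that*

$$\Delta\ge r\{\ell(u_{(2)})-\epsilon_r\}. \tag{A.2}$$

*Proof.* All $R_j$ are at least $r$, and the zero sum gives $u_{(1)}\le-|u_j|/(k-1)$. This proves (A.1).

Let $t_r=\inf\{t:\ell(t)<2Mr\}$, which tends to infinity because $\ell$ is positive. Put $\epsilon_r=M-\ell\{-t_r/(k-1)\}$. If $\ell(u_{D^*})\ge2Mr$, then $\Delta\ge Mr$ and (A.2) holds. Otherwise $u_{(1)}\le-t_r/(k-1)$, and (A.2) follows from $\Delta\ge r\{\ell(u_{(1)})+\ell(u_{(2)})-M\}$. □

**Proof of Proposition 1.** Affine functions form a VC-subgraph class. This property survives composition with a monotone function and multiplication by a fixed function. A pointwise measurable VC-subgraph class with an integrable envelope is Glivenko–Cantelli (van der Vaart and Wellner 1996, Sections 2.4 and 2.6). Applying this to each treatment, the first term of (2.1) converges to $L_r(f)$ almost surely, uniformly in $f$.

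On this event, take any subsequence with $\lambda_n\to\lambda$. For each fixed $f$,

$$\limsup\{L_r(\hat f_n)+\lambda_nJ(\hat f_n)\}\le L_r(f)+\lambda J(f).$$

If $\lambda=0$, drop the penalty on the left. If $\lambda>0$, then $J(\hat f_n)$ is bounded, and $\lambda_n$ may be replaced by $\lambda$. In both cases $\hat f_n$ is a minimizing sequence for $L_r+\lambda J$ along the subsequence, and the claims follow. ∎

**Proof of Theorem 1.** The geometric part of the proof is the following fact.

**Fact 1.** *Suppose all treatments are active, and a sequence of linear decision functions satisfies $P(u_{(2)}>0)\to1$ and $P(u_{D^*}>0)\to1$. Then, along a subsequence, $P\{\max(u_i,u_j)>\max_{l\ne i,j}u_l\}\to1$ for some $i\ne j$.*

*Proof.* Normalize the coefficient vectors to unit length and pass to a limit $\bar u\not\equiv0$. Let $\Omega$ be the interior of $\mathcal X$. By Fatou's lemma and continuity, $\bar u_{(2)}\ge0$ on $\Omega$, and $\bar u_{D^*}\ge0$ almost everywhere.

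Let $Z$ be the set where all $\bar u_j$ vanish. It is empty or a proper affine subspace. At every point of $\Omega\setminus Z$ exactly one $\bar u_j$ is negative, so the open sets $\{\bar u_j<0\}$ partition $\Omega\setminus Z$. If $\Omega\setminus Z$ were connected, one score would be negative almost everywhere. This is impossible because its treatment is active.

Hence $Z$ is a hyperplane $\{h=0\}$ meeting $\Omega$, and $\bar u_j=c_jh$ for all $j$. Since $h$ takes both signs on $\Omega$, exactly one $c_j$ is positive and exactly one is negative. Off $Z$, one of these two scores strictly exceeds all the others. Bounded convergence completes the proof. □

We next show that $\inf L_r\le Mr$. Choose a nonzero affine $h$ with $h\ge0$ on $\mathcal X_1$ and $h\le0$ on $\mathcal X_2$. Put

$$u_1=t^2h-\tfrac{k-2}{2}t,\qquad u_2=-t^2h-\tfrac{k-2}{2}t,\qquad u_l=t\quad(l\ge3).$$

As $t\to\infty$, at almost every point one nonoptimal score tends to $-\infty$ and all other scores tend to $+\infty$. Thus $L_r\to Mr$.

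Now take any sequence $r\to0$ and any $r^2$-minimizers of $L_r$. By (A.2), $\mathbb E\ell(u_{(2)})\le\epsilon_r+r\to0$. Also $\mathbb E\ell(u_{D^*})\le Mr+r^2\to0$. Fact 1 applies to every such sequence, which proves the first assertion with $\delta=r^2$. The bound on $e(r,0)$ follows.

Finally, let $\ell=V_\rho$ with $\rho\ge1/(k-1)$. We claim that $\sum_jV_\rho(u_j)\ge M$ whenever $\sum_ju_j=0$. The loss is concave on $(-\infty,0]$, so replacing two negative scores by their sum and zero does not increase $\sum_jV_\rho(u_j)$. We may therefore assume that one score equals $-s\le0$ and that the others are nonnegative. Jensen's inequality then gives

$$\sum_jV_\rho(u_j)\ge(k-1)e^{-s/(k-1)}+M-\rho^{-1}e^{-\rho s}\ge M.$$

Thus both terms on the right of

$$L_r-Mr=(1-r)\,\mathbb EV_\rho(u_{D^*})+r\,\mathbb E\Big\{\sum_jV_\rho(u_j)-M\Big\} \tag{A.3}$$

are nonnegative. For fixed $r\in(0,1)$, both tend to zero along any minimizing sequence. The first gives $u_{D^*}\to\infty$, and hence $V_\rho(u_{(1)})\to M$, in probability. The second then gives $V_\rho(u_{(2)})\to0$ in probability. Fact 1 applies again. ∎

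*Remark.* For $\rho\ge1/(k-1)$, (A.3) shows that $L_r>Mr$ for every $f$, whichever treatments are active. If treatment $k$ is inactive, the constant scores $u_1=2t$, $u_2=\dots=u_{k-1}=t$ have no penalty and give $L_r\to Mr$ as $t\to\infty$. This proves the statement at the start of Section 3.2.

**Proof of Theorem 2.** Write $\tau=\log(1/r)$. Note that $1/\gamma=1/\rho-(k-1)$.

**Fact 2.** *The infimum of $L_r+\lambda J$ is less than $Mr$, and every minimizing sequence is bounded. For all small $r$, uniformly in $\lambda$, a minimizer has one inactive score that is negative throughout $\mathcal X$, and all its other scores are positive throughout $\mathcal X$.*

*Proof.* Give an inactive treatment the score $-(k-1)t$ and every other treatment the score $t$. Then $J=0$, and for large $t$,

$$\Delta\le(k-1)e^{-t}-(r/\rho)e^{-(k-1)\rho t}<0.$$

If the coefficients of a sequence diverge, then $\max_j|u_j|\to\infty$ almost everywhere along a subsequence. By (A.1), $\liminf L_r\ge Mr$ along it. This proves the first assertion, and hence that minimizers exist.

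Suppose a score $u_j$ of a minimizer has a zero in $\mathcal X$, and put $v=P(|u_j|\le1)>0$. Where $|u_j|\le1$, the zero sum forces $u_{(2)}\le1$. Lemmas 1(a) and 2 give

$$\mathbb E\Delta\ge rv\Big[e^{-1}-\epsilon_r-C\sum_{m\ge1}(m+1)^d\min\big\{\epsilon_r,\ \rho^{-1}e^{-\rho m/(k-1)}\big\}\Big].$$

The bracket is positive for small $r$ by dominated convergence, contradicting $L_r<Mr$. So each score has constant strict sign on $\mathcal X$. Two negative scores would give $\Delta>0$ by (A.2). A negative active score $u_j$ would give $L_r\ge p_j>Mr$. □

By Fatou's lemma, $\mathrm{Err}$ is lower semicontinuous. It therefore suffices to bound the error of exact minimizers. Relabel so that the negative score is $u_k=-s$, where $s=\sum_{j<k}u_j$. For any scores with this sign pattern,

$$\Delta=\sum_{j<k}R_je^{-u_j}-\frac r\rho e^{-\rho s}.$$

We record three consequences of this formula.

*A pointwise bound.* Put $s^*=\gamma\tau/\rho=\tau+(k-1)\gamma\tau$, and write $s=s^*+(k-1)z$. The arithmetic–geometric mean inequality gives

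$$\sum_{j<k}R_je^{-u_j}\ge(k-1)r^{1+\gamma}e^{-z}. \tag{A.4}$$

Therefore

$$\Delta\ge r^{1+\gamma}\big\{(k-1)e^{-z}-\rho^{-1}e^{-(k-1)\rho z}\big\}\ge-r^{1+\gamma}/\gamma, \tag{A.5}$$

since the expression in braces is smallest at $z=0$.

*A competitor.* Let $i$ be active. Let $\sigma$ be affine, with $\sigma\ge0$ on $\mathcal X$ and $\sigma\ge1$ on every $\mathcal X_j$, $j\ne i$. Consider the scores $\tilde u_j=\gamma\tau+\tau\mathbb 1(j=i)+2\tau\sigma$ for $j<k$. On $\mathcal X_i$ the first inequality of (A.5) is an equality with $z=2\tau\sigma\ge0$, and its right side is at most $-r^{1+\gamma}e^{-z}/\gamma$. On $\mathcal X_j$ with $j\ne i$, the change in rewards adds at most $e^{-\tilde u_j}\le r^{2+\gamma}$. Hence

$$L_r(\tilde f)-Mr\le-\gamma^{-1}r^{1+\gamma}\,\mathbb Ee^{-2\tau\sigma}+r^{2+\gamma},\qquad J(\tilde f)\le C\tau^2\|\nabla\sigma\|^2. \tag{A.6}$$

*First-order conditions.* For a minimizer, define

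$$\nu=r\,\mathbb Ee^{-\rho s},\qquad d\mu=\nu^{-1}re^{-\rho s}\,dP,\qquad d\mu_j=\nu^{-1}R_je^{-u_j}\,dP\quad(j<k).$$

Perturb $u_j$ by a small multiple of an affine function $\phi$, and $u_k$ by the opposite amount. With $\lambda'=\lambda(k-1)/k$, we obtain

$$\int\phi\,d\mu_j-\int\phi\,d\mu=\frac{\lambda'}{\nu}\langle\nabla u_j+\nabla s,\nabla\phi\rangle. \tag{A.7}$$

Taking $\phi=1$ shows that each $\mu_j$ is a probability measure. Together with Fact 2 and (A.5), this gives

$$L_r-Mr=-\nu/\gamma,\qquad\lambda J\le\nu/\gamma,\qquad\nu\le r^{1+\gamma}. \tag{A.8}$$

The next three facts concern any sequence of minimizers, with $r\to0$ and arbitrary $\lambda=\lambda(r)$, for which

$$\nu\ge c\,r^{1+\gamma}\tau^{-d-3}. \tag{A.9}$$

Condition (A.9) holds whenever $\lambda\le r^{1+\gamma}\tau^{-d-3}$, and in particular when $\lambda=0$. Indeed, Assumption 2 supplies a fixed $\sigma$ for (A.6) with $\min_{\mathcal X}\sigma=0$. Lemma 1(c) gives $\mathbb Ee^{-2\tau\sigma}\ge c\tau^{-d}$, and comparison with $\tilde f$ gives $\nu\ge c\,r^{1+\gamma}\tau^{-d}$.

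Let $x_0$ be an extreme point of $\mathcal X$ that minimizes $s$, and choose $i$ with $x_0\in\mathcal X_i$. Put

$$g=s-s(x_0),\qquad T=\max_{\mathcal X}s,\qquad\mathcal X'=\bigcup_{j\ne i}\mathcal X_j.$$

**Fact 3.** *We have $T\le C\tau^{d+4}$. The following relations hold up to errors $O(\log\tau)$, for all $j<k$:*

$$s(x_0)=s^*,\qquad u_j(x_0)=\gamma\tau+\tau\mathbb 1(j=i),\qquad u_j\ge(1+\gamma)\tau\ \text{ on }\mathcal X_j,\qquad g\ge\tau\ \text{ on }\mathcal X'.$$

*Proof.* By (A.5), (A.8) and the bound $\Delta\ge-(r/\rho)e^{-\rho s}$,

$$\nu\le r^{1+\gamma}P\{\rho s\le(1+\gamma)\tau\}+Cr^{2+\gamma}.$$

Lemma 1(b) bounds the probability by $C\tau/T$, so (A.9) gives the bound on $T$.

Since $0<u_j\le T$ for $j<k$, Lemma 1(c) shows that $\log\int_Be^{-u}\,dP=-\min_Bu+O(\log\tau)$ whenever $u$ is $\rho s$ or some such $u_j$, and $B$ is $\mathcal X$ or an active region. Also $-\log\nu=(1+\gamma)\tau+O(\log\tau)$ by (A.8) and (A.9). Since $\mu$ and the $\mu_j$ have mass one, we obtain, up to $O(\log\tau)$,

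$$s(x_0)=s^*,\qquad u_j\ge\gamma\tau\ \text{ on }\mathcal X,\qquad u_j\ge(1+\gamma)\tau\ \text{ on }\mathcal X_j.$$

At $x_0$ these lower bounds sum to $s^*$, so each is attained there up to $O(\log\tau)$. At a point $y\in\mathcal X_i\cap\mathcal X'$ they sum to at least $s^*+\tau$. Thus $g(y)\ge\tau-O(\log\tau)$.

For $x\in\mathcal X'$, the segment from $x_0$ to $x$ is covered by the closed sets $\mathcal X_i$ and $\mathcal X'$ and meets both. It therefore contains such a point $y$. Since $g$ is affine and $g(x_0)=0$, we have $g(x)\ge g(y)$. □

**Fact 4.** *For some $c>0$ and all small $r$, we have $u_i\ge(1+\gamma+c)\tau$ on $\mathcal X'$.*

*Proof.* Lemma 1(c), applied to $\rho g$, gives $\int g\,d\mu\le C$. With $\phi=g$, the right side of (A.7) is at most $C\lambda J/\nu\le C$. Hence $\int g\,d\mu_i\le C$. Markov's inequality and Fact 3 give $\mu_i(\mathcal X_i)\to1$.

Put $w=u_i-\min_{\mathcal X_i}u_i$ and $B=\mathcal X_i\cap\{w\le1\}$. By Lemma 1(c), $\mu_i(B)\ge c$, and $d\mu_i/dP$ varies on $B$ by at most a factor $e$. By Lemma 1(b), $g\ge c\max_Bg$ on at least half of the $P$-mass of $B$. It follows that $\max_Bg\le C$.

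Let $x_1\in\mathcal X_i$ be a zero of $w$. For $y\in\mathcal X_i$, the point $x_1+(y-x_1)/\{1+w(y)\}$ lies in $B$. Since $g\ge0$, this gives $g(y)\le C\{1+w(y)\}$. By Fact 3, $w\ge c\tau$ on $\mathcal X_i\cap\mathcal X'$, whereas $w(x_0)=O(\log\tau)$. The segment argument in Fact 3 extends the bound $w\ge c\tau$ to all of $\mathcal X'$. Finally, $\min_{\mathcal X_i}u_i\ge(1+\gamma)\tau-O(\log\tau)$. □

**Fact 5.** *We have $\min_{j\ne i}\min_{\mathcal X_j}u_j=(1+\gamma)\tau+o(\tau)$, where $j$ ranges over active treatments. If $\lambda=0$, then $u_i=\rho s+\tau+o(1)$ and $u_l=\rho s+o(1)$ for inactive $l<k$, uniformly on $\mathcal X$.*

*Proof.* For $j<k$ put $h_j=u_j-\rho s-\tau\mathbb 1(j=i)$. Call $j$ *free* if the measures $\mu_j$ and $e^{-h_j}\mu$ differ by $O(e^{-c\tau})$ in total variation.

For $j=i$ the difference is at most $\nu^{-1}\int_{\mathcal X'}e^{-u_i}\,dP$, so $i$ is free by Fact 4. For $j\ne i$ it is at most $\nu^{-1}\int_{\mathcal X_j}e^{-u_j}\,dP$. Thus inactive treatments are free. So is any $j$ with $\min_{\mathcal X_j}u_j\ge(1+\gamma+\delta)\tau$ for a fixed $\delta>0$.

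For free $j$, take $\phi=h_j$ in (A.7). Since $|h_j|$ is bounded by a power of $\tau$,

$$\int h_j(1-e^{-h_j})\,d\mu+\frac{\lambda'}{\nu}\langle\nabla u_j+\nabla s,\nabla u_j-\rho\nabla s\rangle=O(e^{-c\tau}). \tag{A.10}$$

We claim that an affine $h$ with $\int h(1-e^{-h})\,d\mu=O(e^{-c\tau})$ tends to zero uniformly on $\mathcal X$. Put $\tilde h(x)=h\{x_0+(x-x_0)/T\}$. On $x_0+(\mathcal X-x_0)/T$ we have $g\le1$, so the Lebesgue density of $\mu$ is at least $c$ there. Using $t(1-e^{-t})\ge\min(t^2,1)/2$ and the equivalence of norms on affine functions, we get

$$\min(\|\tilde h\|_\infty^2,1)\le C\int_{\mathcal X}\min(\tilde h^2,1)\,dx\le CT^de^{-c\tau}.$$

Since $\|h\|_\infty\le2T\|\tilde h\|_\infty$, the claim follows. For $\lambda=0$, applying it to (A.10) proves the second assertion.

If the first assertion fails, then by Fact 3 all $j<k$ are free along a subsequence. Sum (A.10) over $j$. By the Cauchy–Schwarz inequality, the inner products sum to

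$$\sum_{j<k}\|\nabla u_j\|^2+(1-k\rho)\|\nabla s\|^2\ge k\Big(\frac1{k-1}-\rho\Big)\|\nabla s\|^2\ge0.$$

Each integral in (A.10) is nonnegative, so each is $O(e^{-c\tau})$. Hence every $h_j$ tends to zero uniformly. But $\sum_{j<k}h_j=\{1-(k-1)\rho\}s-\tau$, so $g\to0$ uniformly. This contradicts Fact 3. □

We can now finish the proof. Suppose that (a) or (b) fails. Then there are minimizers with $r\to0$ and $\mathrm{Err}\to0$, where $\lambda=0$ in case (a). We pass to subsequences as needed.

First we verify (A.9). It remains to consider case (b) with $\lambda>r^{1+\gamma}\tau^{-d-3}$. If $J\to0$, the slopes tend to zero. The identities $\mathbb E(R_je^{-u_j})=\nu$ then give $u_j-u_l\to\log(p_j/p_l)$ uniformly, for active $j$ and $l$. Choosing $p_j>p_l>0$ gives $\mathrm{Err}\ge p_l$ eventually, a contradiction. So $J\ge c$, and (A.9) follows from (A.8).

By Facts 4 and 5, there are $j\ne i$ and $y\in\mathcal X_j$ with $u_i(y)-u_j(y)\ge c\tau$. If $T=O(\tau)$, then $u_i>u_j$ on $y+\epsilon(\mathcal X_j-y)$ for a fixed $\epsilon>0$. This set has probability at least $c\epsilon^d$, contradicting $\mathrm{Err}\to0$. Hence we may assume that $T/\tau\to\infty$.

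In case (a), Fact 5 gives $u_i=\rho s+\tau+o(1)$, while $\max_ju_j\ge s/(k-1)$. Treatment $i$ therefore loses wherever $s>C\tau$. By Lemma 1(b), this event has probability tending to one. Thus $\liminf\mathrm{Err}\ge\min_{j:p_j>0}p_j$, a contradiction.

In case (b), $x_0$ is a vertex, so we may take $x_0$ and $i$ to be fixed. Let $\Sigma$ be the set of affine $\sigma$ with $\sigma(x_0)=0$, $\sigma\ge0$ on $\mathcal X$ and $\sigma\ge1$ on $\mathcal X'$. All the regions are polytopes, so $\Sigma$ is a polyhedron. By the Minkowski–Weyl theorem, it is the sum of a compact subset $\Sigma_0\subset\Sigma$ and its recession cone. The members of that cone are nonnegative on $\mathcal X$. Since $2g/\tau\in\Sigma$ by Fact 3, some $\sigma\in\Sigma_0$ satisfies $\tau\sigma\le2g$ on $\mathcal X$.

Put $B=\{x\in\mathcal X:\tau\sigma(x)\le2\}$ and $v=P(g\le1)$. The set $B$ contains $\{g\le1\}$, and it contains $x_0+(c/\tau)(\mathcal X-x_0)$ because $\Sigma_0$ is compact. Thus $P(B)\ge c\tau^{-d}$ and $\max_Bg\ge c\{T-s(x_0)\}/\tau\to\infty$. Lemma 1(b) gives

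$$v=o\{P(B)\}. \tag{A.11}$$

The competitor in (A.6) built from $\sigma$ has $J=O(\tau^2)$, whereas the minimizer has $J\ge c\{T-s(x_0)\}^2$. So the competitor cannot also have smaller risk, and

$$\nu\ge c\,r^{1+\gamma}P(B). \tag{A.12}$$

On the other hand, write $s(x_0)=s^*+(k-1)z_0$. Integrating (A.4) over $\{g\le1\}$, and applying Lemma 1(a, c) to the definition of $\nu$, we find

$$c\,r^{1+\gamma}e^{-z_0}v\le\nu\le Cr^{1+\gamma}e^{-(k-1)\rho z_0}v.$$

Since $(k-1)\rho<1$, this forces $z_0\ge-C$, and hence $\nu\le Cr^{1+\gamma}v$. That contradicts (A.11) and (A.12). ∎

**Proof of Theorem 3.** Assumption 2 holds and $\lambda=0$, so Facts 2–5 apply to any sequence of minimizers with $r\to0$. Pass to a subsequence on which the endpoint $x_0$ is fixed. Let $i$ be the treatment optimal at $x_0$, and let $j$ be the other active treatment. Use the coordinate $t=1-x/x_0$, which equals $0$ at $x_0$ and $1$ at the true cut-off.

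By Fact 3, $u_j$ increases in $t$ and equals $\gamma\tau+o(\tau)$ at $t=0$. By Fact 5, it equals $(1+\gamma)\tau+o(\tau)$ at $t=1$. Hence $u_j=\tau(\gamma+t)+o(\tau)$ uniformly.

Fact 5 also gives $s=u_j+\tau+(k-2)\rho s+o(1)$. Since $\rho/\{1-(k-2)\rho\}=\gamma/(1+\gamma)$, we obtain

$$\rho s=\gamma\tau\Big(1+\frac{t}{1+\gamma}\Big)+o(\tau),\qquad u_j-u_i=\tau\Big(\frac{t}{1+\gamma}-1\Big)+o(\tau).$$

All inactive scores lie below $u_i$. The fitted rule is therefore a threshold rule, and its cut-off tends to $t=1+\gamma$, that is, to $x=-\gamma x_0$.

It remains to identify the endpoint. Let $x_1$ be the other endpoint, and suppose that $|x_1|q(x_1)>|x_0|q(x_0)$. Choose $\delta>0$ with

$$\omega=\frac{|x_1|q(x_1)}{(1+\delta)|x_0|q(x_0)}>1.$$

Form a competitor by replacing $t$ with $(1+\delta)(1-x/x_1)$ in every score and exchanging the labels 1 and 2. The functions $\rho s$ and $u_l$, $l<k$, all have positive slopes of order $\tau$ in $t$, so the competitor has the same sign pattern. As $\beta\to\infty$, continuity of $q$ gives

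$$\mathbb Ee^{-\beta t}\sim\mathbb E\{e^{-\beta t}\mathbb 1(t<1)\}\sim|x_0|q(x_0)/\beta,$$

and the corresponding relation holds at $x_1$.

Consequently $r\,\mathbb Ee^{-\rho\tilde s}\sim\omega\nu$. If the rewards are held at their values at $x_1$, each of the $k-1$ terms $\mathbb E(R_le^{-\tilde u_l})$ is at most $\{\omega+o(1)\}\nu$. On the other side of the true cut-off one reward rises to $1$, but the corresponding score is at least $(1+\gamma+\delta)\tau+o(\tau)$ there. By (A.9), this adds only $o(\nu)$. The competitor therefore satisfies

$$L_r(\tilde f)-Mr\le\omega\nu\Big(k-1-\frac1\rho\Big)+o(\nu)=-\frac{\omega\nu}{\gamma}+o(\nu)<-\frac\nu\gamma.$$

By (A.8), this contradicts minimality. Hence $|x_0|q(x_0)\ge|x_1|q(x_1)$. Since the subsequence was arbitrary, the theorem follows. ∎
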